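# Robust Confidence Ellipsoids Using Weak Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence sets for the mean of $d$-dimensional labels with unknown covariance when an adversary replaces an $\eta$ fraction of the labels. Two barriers are known. Finite covariance alone permits no valid bounded set, and even for Gaussian labels, efficient algorithms appear to need order $d^2$ samples to adapt to the covariance. We show that weak, uncalibrated side information removes both barriers.

The learner sees $p$ uncorrupted sub-Gaussian features and knows that they linearly explain at least a $\rho^2$ fraction of the label variance in every direction. No predictor, scale, or trusted label is supplied. Suppose $\rho^2$ exceeds an explicit threshold by a constant factor. Then a polynomial-time algorithm uses $n\ge\mathrm{poly}(1/\rho)(p+d)$ samples to bound the covariance within a factor $O(1/\rho^2)$, which is optimal. It also returns a valid confidence ellipsoid of Mahalanobis radius $O(\sqrt{\eta+d/n}/\rho)$.

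For Gaussian features, the threshold is $(4+o(1))\eta\log(1/\eta)$ as $\eta\to0$, and below it no procedure is both valid and bounded under every adversary. For jointly Gaussian data, the algorithm works down to $(2+o(1))\eta\log(1/\eta)$. Below that value, we prove that the quadratic barrier returns for low-degree polynomials.

## 1 Introduction

Robust statistics has long provided estimates that survive a constant fraction of bad observations (Huber, 1964), and many can now be computed in high dimensions (Diakonikolas et al., 2019a). Attaching error bars to them is harder, because the scale of the error must be learned from the same corrupted data. Consider a survey in which bots may have supplied some answers, while each respondent's administrative record is reliable. We call the answers *labels* and the records *features*.

**Definition 1 (Strong Label Contamination).** *A sample $(x_i,y_i)_{i\le n}$ is drawn independently from a law $P$ on $\mathbb R^p\times\mathbb R^d$. An adversary sees the whole sample and replaces at most $\eta n$ labels. The learner receives the resulting pairs $(x_i,\widetilde y_i)$.*

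Anonymous (2027) shows that finite variance alone permits no nontrivial confidence interval in this model. That paper then constructs asymptotically valid intervals for scalar labels from a predictor with a known mean squared error (MSE) bound $\beta^2$. This assumption supplies the missing scale directly: it bounds the variance, and locates the mean to within $\beta$, before any label is read.

Vector labels raise a second obstacle. For Gaussian labels, $O(d)$ corrupted samples determine the covariance up to a constant factor (Chen et al., 2018). However, statistical query and low-degree lower bounds indicate that efficient algorithms need order $d^2$ samples at constant $\eta$. The same holds for estimating the mean in Mahalanobis norm (Diakonikolas et al., 2017; 2024).

**Question 1.** Can side information that reveals neither location nor scale overcome both obstacles? How weak can it be?

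### 1.1 Our Model

Let $Y$ have mean $\mu$ and finite, possibly singular, covariance $\Sigma$.

**Assumption 1 (Predictability).** *The learner knows $\rho\in(0,1]$ such that, for every $v\in\mathbb R^d$, the best affine predictor $h_v(X)$ of $v^\top Y$ satisfies*
$$\operatorname{Var}h_v(X)\ge\rho^2\,v^\top\Sigma v .$$

The predictors $h_v$ are unknown. For $p=d=1$, the assumption says that $|\operatorname{corr}(X,Y)|\ge\rho$. It is unchanged by invertible affine maps of $Y$, so it bounds neither $\mu$, nor $\Sigma$, nor the condition number of $\Sigma$. The features could be machine learning predictions with arbitrary bias and scaling.

**Assumption 2 (Light-tailed features).** *$X$ is $K$-sub-Gaussian, meaning that $\mathbb E\exp(h(X)^2/K^2)\le2$ for every affine $h$ with $\mathbb Eh(X)^2\le1$.*

The required value of $\rho$ depends on the *tail profile* of the features,
$$\tau(s)=\sup\big\{\mathbb E[a(X)h(X)^2]:\ h\text{ affine},\ \mathbb Eh^2=1,\ 0\le a\le1,\ \mathbb Ea\le s\big\}.$$
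This is the largest share of a feature's second moment that an event of probability $s$ can carry. For Gaussian features, $\tau(s)=(2+o(1))s\log(1/s)$ as $s\to0$.

**From correlation to covariance bounds.** A vector supported on $\eta n$ observations has squared correlation at most about $\tau(\eta)$ with the features. If $\rho^2$ is sufficiently larger, two things follow. The clean variance cannot be concentrated on the few labels the adversary erased. Also, a direction dominated by inserted labels is less predictable than any clean direction. Our main technical step turns the second observation into a semidefinite program.

### 1.2 Our Results

Write $L=d+\log(1/\alpha)$, where $\alpha\in(0,1/2)$ is the miscoverage level. Both algorithms below require Assumptions 1 and 2 and use $\mathrm{poly}(1/\rho)(p+L)$ samples.

1. **Covariance Bounds from Linearly Many Samples** (Theorem 3.1): If $\rho^2$ exceeds $2\tau(\eta)$ by a constant factor, we compute $\Sigma\preceq\overline\Sigma\preceq O(\rho^{-2})\Sigma$ and a valid ellipsoid of radius $O(\sqrt{\eta+L/n}/\rho)$ in polynomial time. The labels need only two moments. For sub-Gaussian labels and small $\eta$, the threshold improves to $\tau(\eta)$.

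2. **Regression Estimator** (Theorem 4.1): If $\rho^2$ exceeds a large constant times $\tau(\eta)$, repeated least squares improves the corruption term in the radius to $O(\sqrt{\eta(1-\rho^2)}/\rho)$.

3. **Statistical Lower Bounds** (Proposition 2.1): This corruption term and the factor $\rho^{-2}$ are optimal up to constants. If $\rho^2<\tau(2\eta)-2\eta$, an adversary can make any valid interval arbitrarily long.

4. **Computational Lower Bound** (Theorem 5.1): For jointly Gaussian data with $p=d$ and $\rho^2<\tau(\eta)-\eta$, any approximation factor or bounded radius solves a testing problem on which degree-$D$ polynomials need $\Omega_{\eta,\rho}(d^2/D^2)$ samples.

For Gaussian features and $\eta\to0$, the bounds meet in their leading constants.

| Labels | Threshold for $\rho^2$ | Above | Below |
|---|---|---|---|
| Finite covariance | $(4+o(1))\eta\log\frac1\eta$ | Polynomial time, $O_\rho(p+L)$ samples | Impossible, already for $d=1$ |
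| Jointly Gaussian with $X$, $p=d$ | $(2+o(1))\eta\log\frac1\eta$ | Polynomial time, $O_\rho(L)$ samples | Quadratic low-degree barrier |

We do not optimize the other constants or the power of $1/\rho$ in the sample size.

## 2 Model

Let $\mathbb B$ be the Euclidean unit ball. Adversaries may be randomized, and running times count arithmetic operations.

**Definition 2 (Validity and radius).** *A confidence set $\mathcal C_n$ is* valid *over a class of laws if it contains $\mu$ with probability at least $1-\alpha$ for every law in the class and every adversary. It is* asymptotically valid *if, for each fixed law, its worst-case coverage has limit inferior at least $1-\alpha$. Its* radius *is the least $r$ with $\mathcal C_n\subseteq\mu+r\Sigma^{1/2}\mathbb B$.*

Our algorithms are valid in finite samples. The following lower bounds, proved in Section G, need only asymptotic validity.

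**Proposition 2.1.** *Fix a nonconstant $X$ satisfying Assumption 2, and let $d=1$, $\eta\in(0,1/2)$ and $\rho\in(0,1)$. Let the intervals $\mathcal C_n$ be asymptotically valid over all laws with this feature marginal that satisfy Assumption 1. Let the clean label $Y_0$ be an affine function of $X$ with variance one.*

1. *Without any corruption, $\mathcal C_n$ has length at least $\sqrt{\eta(1-\rho^2)/2}/\rho$ with probability at least $1-2\alpha-o(1)$. Likewise, any asymptotically valid upper confidence bound on the variance is at least $3/(4\rho^2)$ with probability at least $1-\alpha-o(1)$.*
2. *If $\rho^2<\tau(2\eta)-2\eta$, then for every $M$ some adversary makes the length at least $M$ with probability at least $1-2\alpha-o(1)$.*

**Building confidence ellipsoids.** Suppose that $\widehat\mu$ and $\overline\Sigma$ satisfy
$$\Sigma\preceq\overline\Sigma\preceq\Lambda\Sigma,\qquad |v^\top(\widehat\mu-\mu)|\le b_n\sqrt{v^\top\overline\Sigma v}\quad\text{for all }v. \tag{1}$$
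Comparing support functions shows that $\widehat\mu+b_n\overline\Sigma^{1/2}\mathbb B$ contains $\mu$ and has radius at most $2b_n\sqrt\Lambda$. It therefore suffices to establish (1).

**Deleting points.** Both algorithms use a form of the standard filter (Diakonikolas et al., 2019a). They maintain an active set $T$, initially $[n]$, and a charge for each point, initially zero. To *filter* with nonnegative scores $(s_i)_{i\in T}$, not all zero, add $ts_i$ to each active charge, using the largest $t$ that keeps all charges at most one. Then delete the points whose charge equals one. Every step deletes at least one point.

## 3 Computing Covariance Bounds

Let $H\in\mathbb R^{n\times n}$ be the orthogonal projector onto $\{(h(x_i))_{i\le n}:h\text{ affine}\}$, and let
$$\mathcal V_T=\big\{(\phi(\widetilde y_i)\mathbf 1\{i\in T\})_{i\le n}:\phi\text{ affine}\big\}.$$
If the adversary has greatly inflated the variance in some direction, then $\mathcal V_T$ contains a vector $z$ supported almost entirely on corrupted points. We need to find such a vector, or a mixture of them.

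It does not suffice to look for a vector that is poorly correlated with the features, because the adversary can lower a correlation by cancellation. A sparse vector has a stronger property: it stays poorly correlated after *every* coordinatewise rescaling. Writing $\circ$ for the entrywise product, we have
$$\|H(a\circ z)\|^2=a^\top(H\circ zz^\top)a ,$$
so this property is a single linear matrix inequality in $zz^\top$.

**Problem 1 (Finding Unpredictable Directions).** *Given $T$ and $\lambda$, minimize $\operatorname{tr}\Delta$ over nonnegative diagonal matrices $\Delta$ and matrices $Z\succeq0$ with range in $\mathcal V_T$ and $\operatorname{tr}Z=1$, subject to*
$$H\circ Z\preceq\lambda\operatorname{Diag}(Z)+\Delta. \tag{2}$$

Constraint (2) holds in particular along the unknown indicator vector of the clean points. This forces any solution of small cost onto the remaining points.

**Algorithm 1: Semidefinite covariance bound**

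*Input:* the data, $\rho$, a level $\lambda_*$, and a margin $\gamma$.

1. Set $\lambda=(1-\gamma/2)\lambda_*$ and $\zeta=\gamma^2\lambda_*/320$.
2. Find a feasible solution of Problem 1 whose cost is within $\zeta$ of optimal.
3. If its cost is at most $2\zeta$, filter with scores $Z_{ii}$ and return to step 2.
4. Let $\widehat\mu$ be the mean of the active labels. Let $R\in\mathbb R^{n\times d}$ have rows $(\widetilde y_i-\widehat\mu)^\top\mathbf 1\{i\in T\}$.
5. Return $\widehat\mu$ and $\overline\Sigma=\frac{50}{n}R^\top(I+\rho^{-2}H)R$.

**Theorem 3.1 (Covariance bounds from linearly many samples).** *For every $K$ and $\gamma\in(0,1)$ there are $C,\eta_0>0$ with the following property. Suppose Assumptions 1 and 2 hold and $\tau(\eta)\le(1-\gamma)\lambda_*$, where either*

- *(a) $\lambda_*=\rho^2/2$; or*
- *(b) $\lambda_*=\rho^2$, the labels are also $K$-sub-Gaussian, and $\eta\le\eta_0$.*

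*Let $n\ge C\rho^{-c}(p+L)$, where $c$ is an absolute constant. With probability at least $1-\alpha$ over the clean sample, simultaneously for every corruption, Algorithm 1 runs in polynomial time and satisfies (1) with*
$$\Lambda=C/\rho^2,\qquad b_n=C\sqrt{\eta+L/n}.$$

The proof is in Section D. When $\Sigma$ is singular, (1) also recovers the affine span of the clean label distribution exactly.

## 4 The Regression Estimator

When the features are very informative, corruption should cost only in proportion to the unexplained variance. To achieve this, we filter regression residuals. Write $\kappa=(1-\rho^2)/\rho^2$.

**Algorithm 2: Regression estimator**

1. Regress $\widetilde y_i$ on $(1,x_i)$ by least squares over $T$, obtaining residual vectors $r_i$.
2. Set $R_T=\frac1n\sum_{i\in T}r_ir_i^\top$. Let $\widehat\mu$ and $S_T$ be the empirical mean and covariance of the fitted values at all $n$ feature vectors.
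3. If some $v$ has $v^\top(R_T-128\kappa S_T)v>0$, filter with scores $(v^\top r_i)^2$ and return to step 1.
4. Return $\widehat\mu$ and $\overline\Sigma=2S_T/\rho^2$.

**Theorem 4.1 (Optimal corruption term).** *There are absolute constants $c_0,c>0$, and $C$ depending only on $K$, with the following property. Suppose Assumptions 1 and 2 hold, $\tau(\eta)\le c_0\rho^2$, and $n\ge C\rho^{-c}(p+L)$. With probability at least $1-\alpha$, simultaneously for every corruption, Algorithm 2 stops within $n$ rounds and satisfies (1) with*
$$\Lambda=3/\rho^2,\qquad b_n=C\big(\sqrt{\eta(1-\rho^2)}+\sqrt{L/n}\big).$$

The proof is in Section E.

**Comparison with an MSE bound.** Suppose a scalar prediction $f$ has standard deviation $\sigma_f>0$ and MSE at most $\beta^2\le\sigma_f^2/4$. Then
$$1-\operatorname{corr}(f,Y)^2=\min_a\operatorname{Var}(f-aY)/\sigma_f^2\le\beta^2/\sigma_f^2 .$$
For sub-Gaussian $f$ and small $\eta$, Theorem 4.1 with $\rho^2=1-\beta^2/\sigma_f^2$ gives a corruption term $O(\beta\sqrt\eta)$. This is the order attained by the midpoint estimator of Anonymous (2027), and here it survives any unknown affine distortion of $f$. That estimator has sharp constants, permits larger $\eta$, and needs no tail condition, so neither result contains the other.

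## 5 Computational Hardness Below the Threshold

For a standard normal $g$, define $t_s$ by $\Pr(|g|>t_s)=s$, and set $\tau_G(s)=\mathbb E[g^2\mathbf 1\{|g|>t_s\}]$. Gaussian features satisfy $\tau_G(s)\le\tau(s)\le\tau_G(s)+s$.

Let $X,N$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $P_0$ be the law of $(X,Y)$ with $Y=\rho X+\sqrt{1-\rho^2}N$. For a unit vector $v$ and $\theta\in(0,1]$, obtain $P_v$ by multiplying the component of $Y$ along $v$ by $\theta$. All these laws are jointly Gaussian and satisfy Assumption 1. In this section we also allow $\rho=0$, which corresponds to useless features.

**Theorem 5.1 (Low-degree hardness).** *Fix $\eta\in(0,1/2)$ and $\rho^2<\tau_G(\eta)$. There are $s<\eta$ and $\theta_0,C>0$, depending only on $\eta$ and $\rho$, such that for every $\theta\le\theta_0$ the following holds. Changing the label of $P_v$ on an event of probability $s$ produces a law $Q_v$ for which*
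$$\big|\mathbb E_v\mathbb E_{Q_v^{\otimes n}}F-\mathbb E_{P_0^{\otimes n}}F\big|\le\frac{CD\sqrt n}{d}\sqrt{\operatorname{Var}_{P_0^{\otimes n}}F}$$
*whenever $F$ is a polynomial of degree at most $D$ and $CD\sqrt n\le d$. Here $v$ is uniform on the unit sphere.*

The bound is uniform in $\theta$, so it applies to arbitrarily poor approximation factors.

**Proposition 5.2 (From inference to testing).** *In the setting of Theorem 5.1, let $\Lambda\ge1$, $\theta=\min\{\theta_0,1/(\Lambda d)\}$, and $n,d\to\infty$. Suppose a procedure solves one of the following tasks with probability at least $1-\alpha$, for every jointly Gaussian law satisfying Assumption 1 and every adversary:*

- *returning a matrix with $\Sigma\preceq\overline\Sigma\preceq\Lambda\Sigma$;*
- *returning a set that contains $\mu$ and has radius at most $\Lambda$.*

*Then one eigenvalue computation or one membership query distinguishes $P_0^{\otimes n}$ from $\mathbb E_vQ_v^{\otimes n}$, with both error probabilities at most $\alpha+o(1)$.*

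Both proofs are in Section F. A low-degree bound is evidence of computational hardness, not a lower bound against all polynomial-time algorithms.

## A Notation and Standard Tools

### A.1 Notation

Let $\mathcal H$ and $\Phi$ be the affine functions of $x$ and of $y$, respectively. Write $\|f\|_P=(\mathbb Ef^2)^{1/2}$, and call $f$ *unit* if $\|f\|_P=1$. In a finite-dimensional space, the functions of norm zero almost surely all vanish on the clean sample.

For $A\subseteq[n]$, the vector $f_A\in\mathbb R^n$ has entries $f(x_i,y_i)$ on $A$ and zeros elsewhere. The vector $\widetilde f_A$ uses the observed labels instead. We restrict vectors in the same way.

The *leverage* of $A$ is $\ell(A)=\|H_{AA}\|_{\rm op}$. It is monotone in $A$ and satisfies
$$\|Hz_A\|^2\le\ell(A)\|z_A\|^2\quad(z\in\mathbb R^n),\qquad \ell(A)=\max_{h\in\mathcal H}\frac{\|h_A\|^2}{\|h_{[n]}\|^2}.$$

### A.2 Tools

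**The tail profile.** Taking $h=1$ gives $\tau(s)\ge s$ for $s\le1$. Rescaling and splitting $a$ give $\tau(ks)\le k\tau(s)$ for $k\ge1$ and $\tau(s+t)\le\tau(s)+\tau(t)$. Under Assumption 2, Jensen's inequality gives
$$\tau(s)\le K^2s\log(2/s)\le2K^2\sqrt s\qquad(s\le1).$$
For Gaussian features, a unit $h$ satisfies $h^2\le g^2+1$ for some standard normal $g$. This gives $K=2$ and $\tau_G(s)\le\tau(s)\le\tau_G(s)+s$. The Mills ratio gives $\tau_G(s)\sim st_s^2\sim2s\log(1/s)$.

**Concentration.** We use the following facts (Boucheron et al., 2013; Vershynin, 2018), together with symmetrization and contraction.

- *Bernstein.* If $W\ge0$ and $\mathbb Ee^{W/K^2}\le2$, an average of $n$ copies deviates from $\mathbb EW$ by more than $u\le K^2$ with probability at most $2e^{-c'nu^2/K^4}$, where $c'$ is absolute.
- *Nets.* The unit sphere in dimension $q$ has a $u$-net of size at most $(3/u)^q$. The supremum of a seminorm on the sphere is at most $(1-u)^{-1}$ times its maximum on the net.
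- *Sub-Gaussian moments.* On a $q$-dimensional subspace of $\mathcal H$, with $n\ge q+t$, the empirical means and second moments of all unit functions have error $O_K(\sqrt{(q+t)/n})$ with probability at least $1-e^{-t}$.
- *Chernoff.* If $n$ adapted variables in $[0,1]$ have conditional means at most $M/n$, their sum exceeds $(1+u)M$ with probability at most $e^{-u^2M/3}$, for $u\le1$.
- *Talagrand.* For a class of functions bounded by $b$ and of variance at most one, $W=\sup_f|\sum_i(f_i-\mathbb Ef)|$ is $O(\mathbb EW+\sqrt{nt}+bt)$ with probability at least $1-e^{-t}$.

**Lemma A.1 (Filtering).** *Partition $[n]$ into $G$ and $B$. If every filtering step so far has satisfied $\sum_{T\cap G}s_i\le\omega\sum_{T\cap B}s_i$, then $|G\setminus T|\le\omega|B|$.*

*Proof.* Each deleted point has charge one. The total charge on $G$ is at most $\omega$ times the total charge on $B$, and the latter is at most $|B|$. □

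Given $G$, $B$ and $\omega$, call $A\subseteq G$ *admissible* if $|G\setminus A|\le\omega|B|$.

## B Related Work

**Robust Confidence Sets.** Our corruption model comes from Anonymous (2027), as does the plan of using side information to bound the clean variance. Wang & Ramdas (2023) assume a known variance bound. Diakonikolas et al. (2026a) study Gaussian confidence sets with known covariance and unknown contamination level. In our setting the level is known and the covariance is not.

**Robust Estimation with Unknown Covariance.** Kothari et al. (2018) give efficient estimators under certifiable moment conditions. The closest algorithmic work is that of Diakonikolas et al. (2024). For Gaussian data and small $\eta$, they obtain constant relative spectral error and Mahalanobis error $O(\sqrt\eta)$ from $\widetilde O(\eta^2d^{2+2\epsilon}+d^{1+\epsilon})$ samples, with nearly matching low-degree bounds. Their algorithms certify that no small set of points dominates any direction.

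Uncorrupted features have this property without needing a certificate, and Problem 1 transfers it to the labels. Our covariance guarantee is coarser and needs side information, but it uses linearly many samples and only two label moments. Section F adapts the hidden-direction construction of Diakonikolas et al. (2017) and the low-degree calculation of Mao & Wein (2021). Semidefinite relaxations for sparse vectors in subspaces, without side information, appear in Barak et al. (2014).

**Inference with Side Information.** Prediction-powered inference (Angelopoulos et al., 2023) and semi-verified learning (Charikar et al., 2017) use some trusted outcomes, whereas we have none. Bie et al. (2022) use public samples to precondition private estimation. Diakonikolas et al. (2026b) show that clean covariates improve the statistical rate of robust regression, and give evidence that efficient algorithms cannot attain the improvement. Residual filtering for regression appears in Diakonikolas et al. (2019b). Algorithm 2 compares the residual covariance with the fitted covariance, which removes the need for a scale.

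## C Regularity of the Clean Sample

With only two moments, the clean sample covariance can itself be far too large. As in Diakonikolas et al. (2020), the analysis treats a few clean points as corrupted. We select them with a variant of the barrier method of Batson et al. (2012) and Srivastava & Vershynin (2013).

**Lemma C.1.** *Let $\mathcal F$ be a space of square-integrable functions of dimension $q\le m$, and let $\varepsilon\in(0,1)$. With probability at least $1-2e^{-m}$, some $J\subseteq[n]$ satisfies $|J^c|=O(m/\varepsilon^3)$ and $\|f_J\|^2\le(1+\varepsilon)n\|f\|_P^2$ for all $f\in\mathcal F$.*

*Proof.* Assume $q\ge1$, and set $\epsilon=\varepsilon/10$ and $\theta=\epsilon^2n/m$. Let $w_i\in\mathbb R^q$ list the values of an orthonormal basis of $\mathcal F$ at observation $i$, so that $\mathbb Ew_iw_i^\top=I$. For $M\succeq0$, define
$$\Psi(M)=\min_{u>\lambda_{\max}(M)}\{u-\theta\log\det(uI-M)\}.$$
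The minimizer satisfies $\operatorname{tr}(uI-M)^{-1}=1/\theta$.

Start from $M=0$ and process the points in order. With the current minimizer $u$, set $\chi_i=w_i^\top(uI-M)^{-1}w_i$, which has conditional mean $1/\theta$. If $\chi_i\le\epsilon$, put $i$ in $J$ and add $w_iw_i^\top$ to $M$. The same $u$ remains feasible, so by the matrix determinant lemma $\Psi$ increases by at most
$$-\theta\log(1-\chi_i)\le\theta\chi_i/(1-\epsilon).$$

The variables $\mathbf 1\{\chi_i>\epsilon\}$ and $(\chi_i/\epsilon)\mathbf 1\{\chi_i\le\epsilon\}$ lie in $[0,1]$ and have conditional means at most $m/(\epsilon^3n)$. By Chernoff's bound, both sums are at most $(1+\epsilon)m/\epsilon^3$ with probability at least $1-2e^{-m}$. This bounds $|J^c|$. It also bounds the total increase of $\Psi$ by $n(1+\epsilon)/(1-\epsilon)\le(1+3\epsilon)n$.

Put $b=\theta q\le\epsilon^2n$. Initially $\Psi=b-b\log b$. At the end, $\Psi\ge u-b\log u$ for the final minimizer $u$. Since $1+\log x\le2\sqrt x$,
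$$(1+3\epsilon)n\ge u-b\big(1+\log(u/b)\big)\ge u-2\epsilon\sqrt{un}\ge u-\epsilon(u+n).$$
Hence $\lambda_{\max}(M)\le u\le(1+6\epsilon)n$. □

**Lemma C.2.** *Suppose Assumption 2 holds. Let $\mathcal F$ be a space of square-integrable functions of dimension at most $d+1$, and let $\varepsilon,\delta\in(0,1)$. Let $n\ge C_{K,\varepsilon}\delta^{-c_1}(p+L)$, where $c_1$ is absolute. With probability at least $1-\alpha/2$, there is $J$ with $|J^c|\le C_\varepsilon L$ such that, for all unit $f\in\mathcal F$ and unit $h\in\mathcal H$:*

- **(S1)** $\big|\|h_{[n]}\|^2-n\big|\le\delta n$, and $\ell(A)\le\tau(|A|/n)+\delta$ for every $A\subseteq[n]$;
- **(S2)** $\|f_J\|^2\le(1+\varepsilon)n$;
- **(S3)** $|\langle f_J,h_{[n]}\rangle-n\mathbb Efh|\le\delta n$;
- **(S4)** if $\mathbb Ef=0$, then $|\sum_{i\in A}f_i|\le C_\varepsilon\sqrt{n(|A^c|+L)}$ for every $A\subseteq J$.

*Proof.* We give each of the four parts failure probability $\alpha/8$.

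*(S1).* We prove this part with accuracy $\delta'=\delta^2/100$. Let $u$ be a small multiple of $(\delta'/K^2)^2$ with $1/u$ an integer. The sub-Gaussian moment bound gives the first claim with error $un$.

Fix a unit $h$ and $s\in\{u,2u,\dots,1\}$, and let $t\ge0$ be an upper $s$-quantile of $h^2$. Choosing $a$ to select the top $s$ fraction shows that $st+\mathbb E(h^2-t)_+\le\tau(s)$. Moreover,
$$\max_{|A|\le sn}\|h_A\|^2\le snt+\sum_i(h(x_i)^2-t)_+.$$
By Bernstein's inequality and a union bound, the right side is at most $n(\tau(s)+u)$ for all these $s$ and all $h$ in a $u$-net. The square root of the left side is a seminorm in $h$. Rounding $|A|/n$ up to the grid therefore gives
$$\ell(A)\le\frac{\tau(|A|/n)+\tau(u)+u}{(1-u)^3}\le\tau(|A|/n)+\delta'.$$

*(S2).* Apply Lemma C.1 with $m=10L$ to obtain $J$.

*(S3).* Apply Lemma C.1 to $\mathcal F+\mathcal H$ with accuracy $\delta'$ and $m=10(p+L)$, obtaining $J'$. By (S1) and the sample size, $J^c$ and $J'^c$ both have leverage at most $2\delta'$. The quadratic form
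$$\mathcal Q(g)=(1+\delta')n\|g\|_P^2-\|g_{J'}\|^2$$
is nonnegative on $\mathcal F+\mathcal H$. We have $\mathcal Q(f)\le2n$. We also have $\mathcal Q(h)\le4\delta'n$, because $\|h_{J'}\|^2\ge(1-2\delta')(1-\delta')n$. Cauchy–Schwarz for $\mathcal Q$ gives
$$|\langle f_{J'},h_{[n]}\rangle-n\mathbb Efh|\le4\sqrt{\delta'}\,n.$$
Each of $J\setminus J'$ and $J'\setminus J$ contributes at most $\sqrt{2n}\sqrt{4\delta'n}\le3\sqrt{\delta'}n$ to the inner product. The total error is at most $10\sqrt{\delta'}n=\delta n$.

*(S4).* We truncate, as in Lugosi & Mendelson (2021). Let $\psi$ clip to $[-b,b]$, where $b=\sqrt{n/L}$. Symmetrization and contraction give
$$\mathbb E\sup_f\Big|\sum_i\big(\psi(f_i)-\mathbb E\psi(f)\big)\Big|=O(\sqrt{nd}).$$
By Talagrand's inequality, the supremum is $O(\sqrt{nL})$ with the required probability. Since $|x-\psi(x)|\le x^2/b$, a centered unit $f$ has $|\mathbb E\psi(f)|\le1/b$. Thus
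$$\Big|\sum_{i\in J}f_i\Big|\le O(\sqrt{nL})+n/b+|J^c|b+\|f_J\|^2/b=O_\varepsilon(\sqrt{nL}).$$
Passing from $J$ to $A$ changes the sum by at most $\sqrt{|A^c|}\,\|f_J\|$. □

## D The Semidefinite Covariance Bound

### D.1 A Deterministic Guarantee

**Lemma D.1.** *Let $G$ be a set of uncorrupted indices and let $B=G^c$. Let $\omega\in(0,1]$ and $\ell(B)\le\tau_0<\lambda<r$, and set $\zeta=\omega(r-\lambda)/4$. Suppose every admissible $A$ is nonempty and satisfies*
$$\|H\phi_A\|^2\ge r\|\phi_A\|^2\qquad\text{for all }\phi\in\Phi. \tag{3}$$
*Then steps 2–3 of Algorithm 1 stop at a set $T$ such that $T\cap G$ is admissible and*
$$\|\widetilde\phi_T\|^2\le\frac{\lambda}{\zeta(\lambda-\tau_0)}\|\phi_{T\cap G}\|^2\qquad\text{for all }\phi\in\Phi. \tag{4}$$

*Proof.* Suppose $A=T\cap G$ is admissible and the solver returns a solution with $\operatorname{tr}\Delta\le2\zeta$. Write $Z=\sum_jz^j(z^j)^\top$ with $z^j\in\mathcal V_T$. The labels on $A$ are clean, so (3) applies to each $z^j_A$. Evaluating (2) at $\mathbf 1_A$ gives
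$$r\sum_{i\in A}Z_{ii}\le\sum_j\|Hz^j_A\|^2=\mathbf 1_A^\top(H\circ Z)\mathbf 1_A\le\lambda\sum_{i\in A}Z_{ii}+2\zeta .$$
The total score on $A$ is therefore at most $\omega/2$. The scores sum to one, so the score on $T\cap B$ is at least $1/2$. By Lemma A.1 and induction, $T\cap G$ stays admissible.

When the loop stops, the optimum of Problem 1 exceeds $\zeta$. Take $z\in\mathcal V_T$ with $\|z\|=1$. For every $a\in\mathbb R^n$, Cauchy–Schwarz gives
$$\|H(a\circ z)\|^2\le\big(\sqrt{\tau_0}\|a\circ z_B\|+\|a\circ z_G\|\big)^2\le\lambda\|a\circ z_B\|^2+\frac{\lambda}{\lambda-\tau_0}\|a\circ z_G\|^2 .$$
Hence $Z=zz^\top$ and $\Delta=\frac{\lambda}{\lambda-\tau_0}\operatorname{Diag}(z_Gz_G^\top)$ are feasible. Their cost exceeds $\zeta$, which is (4). □

### D.2 Proof of Theorem 3.1

Constants $C$ may depend on $K$ and $\gamma$. Set
$$\varepsilon=\omega=\gamma/20,\qquad\delta=\varepsilon^2\rho^2/10,\qquad\tau_0=(1-3\gamma/4)\lambda_*,\qquad r=(1-\gamma/4)\lambda_*.$$
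Then $\zeta=\omega(r-\lambda)/4$, as Lemma D.1 requires. Work on the event of Lemma C.2 with $\mathcal F=\Phi$. In case (b), also require (S1) with $Y$ in place of $X$. These events depend only on the clean sample, and together have probability at least $1-\alpha$.

**Step 1: admissible sets.** Fix a corruption, and let $G$ consist of the uncorrupted points of $J$. Every admissible $A$ has $|A^c|\le(1+\varepsilon)\eta n+CL$. By (S1), the properties of $\tau$, and the sample size,
$$\ell(A^c)\le(1+\varepsilon)\tau(\eta)+2\delta\le\tau_0.$$
In particular, $\ell(B)\le\tau_0\le\rho^2$. We also have $(1+\varepsilon)\eta\le1/2$. This follows from $\eta\le\tau(\eta)$ in case (a), and from the choice of $\eta_0$ in case (b). Hence $|A|\ge n/3$.

**Step 2: correlation survives deletion.** We show that every admissible $A$ satisfies (3) and
$$\|H\phi_A\|\ge\tfrac15\rho\sqrt n\,\|\phi\|_P\qquad\text{for all }\phi\in\Phi. \tag{5}$$
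Both claims are trivial if $\|\phi\|_P=0$, so let $\phi$ be unit. Projection onto $\mathcal H$ preserves its mean and, by Assumption 1, at least a $\rho^2$ fraction of its variance. Some unit $h\in\mathcal H$ therefore has $\mathbb E\phi h\ge\rho$. By (S1) and (S3),
$$(1-\varepsilon)\rho\sqrt n\le\frac{\langle\phi_J,h_{[n]}\rangle}{\|h_{[n]}\|}\le\|H\phi_A\|+\sqrt{\tau_0}\,\|\phi_{J\setminus A}\|. \tag{6}$$

In case (a), the last term is at most $\rho\sqrt{(1+\varepsilon)n/2}$. Since $\varepsilon\le1/20$, this gives (5). Applying Cauchy–Schwarz and (S2) to (6) also gives
$$(1-\varepsilon)^2\rho^2n\le\left(\frac{\|H\phi_A\|^2}{\|\phi_A\|^2}+\tau_0\right)(1+\varepsilon)n .$$
The ratio is thus at least $(1-3\varepsilon)\rho^2-\tau_0\ge\lambda_*\ge r$, which is (3).

In case (b), property (S1) for $Y$ gives $\|\phi_{A^c}\|^2\le\varepsilon^2n$ once $\eta_0$ is small enough. Then (6) yields $\|H\phi_A\|\ge(1-2\varepsilon)\rho\sqrt n$. This gives (5), and it gives (3) because $(1-2\varepsilon)^2\rho^2/(1+\varepsilon)\ge(1-5\varepsilon)\rho^2=r$.

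Lemma D.1 now applies, and the factor in (4) is at most $C/\rho^2$.

**Step 3: the covariance bound is valid.** Let $T$ be the final set and let $A=T\cap G$. Fix $v$, and write
$$\sigma^2=v^\top\Sigma v,\qquad b=v^\top(\widehat\mu-\mu),\qquad\phi(y)=v^\top(y-\widehat\mu),\qquad\phi^0(y)=v^\top(y-\mu).$$
Put $z=Rv=\widetilde\phi_T=\phi_A+z_B$. Since $\|\phi\|_P^2=\sigma^2+b^2$, inequality (5) gives
$$\tfrac15\rho\sqrt n\,\sigma\le\|H\phi_A\|\le\|Hz\|+\rho\|z\|.$$
Squaring yields $\sigma^2\le\frac{50}n(\|z\|^2+\rho^{-2}\|Hz\|^2)=v^\top\overline\Sigma v$.

**Step 4: the center is accurate.** The entries of $z$ sum to zero, so
$$|A|\,b=\sum_{i\in A}\phi^0(y_i)+\sum_{i\in B}z_i.$$
Put $\nu=\eta+L/n$. By (S4) and Cauchy–Schwarz,
$$|b|\le C\sqrt\nu\,\big(\sigma+\|z\|/\sqrt n\big). \tag{7}$$
Both $\sigma^2$ and $\|z\|^2/n$ are at most $v^\top\overline\Sigma v$. This proves the claimed value of $b_n$.

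**Step 5: the covariance bound is tight.** The sample mean minimizes squared error, so (4) and (S2) give
$$\|z\|\le\|\widetilde\phi^0_T\|\le C\sqrt n\,\sigma/\rho .$$
Since $\nu\le2\rho^2$, inequality (7) now gives $|b|\le C\sigma$. By (S2) again,
$$\|Hz\|\le\|\phi_A\|+\rho\|z\|\le C\sqrt n\,\sigma .$$
The last two displays give $v^\top\overline\Sigma v\le C\sigma^2/\rho^2$.

**Step 6: running time.** There are at most $n$ rounds. Write $Z=UVU^\top$, where the $q\le d+1$ columns of $U$ form an orthonormal basis of $\mathcal V_T$. The Schur product theorem gives $H\circ Z\preceq\operatorname{Diag}(Z)\preceq I$. The optimum is therefore at most one, so we may impose $\Delta\preceq2I$. The point $V=I/q$, $\Delta=\frac32I$ is feasible with inverse-polynomial slack. The ellipsoid method thus performs step 2 in time polynomial in $n$ and $\log(1/\zeta)$. □

## E Analysis of the Regression Estimator

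*Proof of Theorem 4.1.* Let $k=10^{-4}$ and $c_0=k^2/4$. Let $\xi_v=v^\top y-h_v(x)$ be the population residual, which is orthogonal to $\mathcal H$. Apply Lemma C.2 with $\mathcal F=\{\xi_v\}$, $\varepsilon=1/2$ and $\delta=k^2\rho^2/4$. Let $G$ be the uncorrupted part of $J$, and let $\omega=1$. Every admissible $A$ satisfies
$$\ell(A^c)\le2\tau(\eta)+2\delta\le k^2\rho^2.$$

**Step 1: error of the fit.** Suppose $A=T\cap G$ is admissible. Since $\ell(T^c)<1$, the fitted values at all $n$ points are unique. Fix $v$. Let $\widehat h$ be the fit of $v^\top\widetilde y$, and let $e$ be its residual vector, supported on $T$. Write
$$\xi=\xi_v,\quad g=\widehat h-h_v,\quad s^2=\operatorname{Var}h_v,\quad\widehat s^{\,2}=v^\top S_Tv,\quad\widehat e^{\,2}=v^\top R_Tv=\|e\|^2/n.$$
Assumption 1 and (S1) give
$$\|\xi\|_P\le\sqrt\kappa\,s,\qquad|s-\widehat s|\le0.01\,\widehat s+\|g\|_P. \tag{8}$$

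We have $e_A=\xi_A-g_A$, and the normal equations give $\langle e,g_{[n]}\rangle=0$. Therefore
$$\tfrac n2\|g\|_P^2\le\|g_A\|^2=\langle\xi_J-\xi_{J\setminus A}+e_B,\ g_{[n]}\rangle\le3k\rho n\big(\|\xi\|_P+\widehat e\big)\|g\|_P .$$
The last inequality uses (S3) for the first term, and (S1), (S2) and the leverage bound for the other two. Substitute $\|\xi\|_P\le\sqrt\kappa(2\widehat s+\|g\|_P)$ and use $\rho\sqrt\kappa\le1$ to obtain
$$\|g\|_P\le24k\rho\big(\sqrt\kappa\,\widehat s+\widehat e\big). \tag{9}$$

**Step 2: filtering is safe.** If the algorithm filters along $v$, then $\widehat e^{\,2}>128\kappa\widehat s^{\,2}$, so (9) gives $\|g\|_P\le48k\rho\widehat e$. Since $(2\kappa+1)\rho^2\le2$,
$$\|e_A\|^2\le4n\big(\|\xi\|_P^2+\|g\|_P^2\big)\le4n\big(8\kappa\widehat s^{\,2}+(2\kappa+1)\|g\|_P^2\big)\le\big(\tfrac14+8(48k)^2\big)\|e\|^2 .$$
This is less than half of the total score. By Lemma A.1, $T\cap G$ stays admissible.

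**Step 3: the covariance bound.** At termination, every $v$ has $\widehat e\le12\sqrt\kappa\,\widehat s$. By (9),
$$\|g\|_P\le0.04\,\rho\sqrt\kappa\,\widehat s\le0.04\,\widehat s.$$
Then (8) gives $0.95\,\widehat s\le s\le1.05\,\widehat s$. Together with $s^2\le v^\top\Sigma v\le s^2/\rho^2$, this proves $\Sigma\preceq\overline\Sigma\preceq3\Sigma/\rho^2$.

**Step 4: the center.** Since $\mathbb Eh_v=v^\top\mu$,
$$v^\top(\widehat\mu-\mu)=\frac1n\sum_i\big(h_v(x_i)-\mathbb Eh_v\big)+\frac1n\sum_ig(x_i).$$
The centered functions $h_v$ span at most $d$ dimensions. Outside a further event of probability $\alpha/2$, the first term is therefore at most $Cs\sqrt{L/n}$ in absolute value, for all $v$.

The residuals sum to zero, so
$$\sum_ig(x_i)=\sum_{i\in A}\xi_i+\sum_{i\in B}e_i+\sum_{i\notin A}g(x_i).$$
By (S4) and Cauchy–Schwarz, the second term has absolute value at most
$$C\sqrt{\eta+L/n}\,\big(\|\xi\|_P+\widehat e+\|g\|_P\big)\le C'\sqrt{(\eta+L/n)\kappa}\;\widehat s.$$
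Substituting $\widehat s^{\,2}=\rho^2v^\top\overline\Sigma v/2$ gives the claimed $b_n$. □

## F Low-Degree Hardness

### F.1 Proof of Theorem 5.1

**Step 1: matching three moments.** Choose $s<\eta$ with $q:=\tau_G(s)>\rho^2$, and set $\theta_0^2=1-\rho^2/q$. Write $g=v^\top X$ and $g'=v^\top N$, both of which the adversary can compute from a clean observation. On the event $\{|g|>t_s\}$, replace the label's component along $v$ by $ag+bg'$. Choose $a,b\ge0$ to satisfy
$$\theta\rho(1-q)+aq=\rho,\qquad\theta^2\big(\rho^2(1-q)+(1-\rho^2)(1-s)\big)+a^2q+b^2s=1.$$
The first equation gives $a^2q\le\rho^2/q$, so the second has a solution when $\theta\le\theta_0$. Both $a$ and $b$ are at most $s^{-1/2}$. The equations say that $v^\top\widetilde Y$ has covariance $\rho$ with $g$ and variance one. This defines $Q_v$.

Make the invertible linear change of variables
$$S=\big(X,\ (\widetilde Y-\rho X)/\sqrt{1-\rho^2}\big)\in\mathbb R^{2d}.$$
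Under $P_0$, the vector $S$ is standard Gaussian. Let $\iota_v(u_1,u_2)=(u_1v,u_2v)$. Under $Q_v$, the vector $S$ equals $\iota_v\Xi$ plus an independent standard Gaussian vector in the orthogonal complement, where the law of $\Xi\in\mathbb R^2$ does not depend on $v$.

By construction, $\Xi$ has identity covariance and is symmetric under a sign change. Its first three moments are therefore Gaussian. Also, $\|\Xi\|\le M\|(g,g')\|$ for some $M=M(\eta,\rho)\ge1$.

**Step 2: Hermite coefficients.** The Hermite tensors are $\mathrm{He}_j(x)=\mathbb E_\Gamma(x+\mathrm i\Gamma)^{\otimes j}$, where $\Gamma$ is standard Gaussian. Set $a_j=\|\mathbb E\,\mathrm{He}_j(\Xi)\|^2/j!$. Then $a_0=1$ and $a_1=a_2=a_3=0$. By Jensen's inequality,
$$a_j\le\frac{M^{2j}\,\mathbb E(\chi_4^2)^j}{j!}=(2M^2)^j(j+1)\le(4M^2)^j.$$
We have $\mathbb E_{Q_v}\mathrm{He}_j(S)=\iota_v^{\otimes j}\mathbb E\,\mathrm{He}_j(\Xi)$ and $\iota_v^\top\iota_{v'}=\langle v,v'\rangle I_2$. Thus the vectors of degree-$j$ orthonormal Hermite coefficients of $Q_v$ and $Q_{v'}$ have inner product $a_j\langle v,v'\rangle^j$.

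**Step 3: summing over the sample.** Expand $F$ in the orthonormal Hermite basis. By Cauchy–Schwarz, the squared difference of expectations is at most $\operatorname{Var}_{P_0^{\otimes n}}F$ times
$$\sum_{t=1}^D\mathbb E_{v,v'}\langle v,v'\rangle^t\sum_{j_1+\dots+j_n=t}\ \prod_{i=1}^na_{j_i},$$
where $v,v'$ are independent and uniform.

In a nonzero product, every positive $j_i$ is at least four. There are at most $2^t$ compositions of $t$, and at most $n^{t/4}$ ways to place the parts of each. Moreover, $|\mathbb E\langle v,v'\rangle^t|\le(t/d)^{t/2}$. The sum is therefore at most
$$\sum_{t\ge4}x^t,\qquad x=8M^2n^{1/4}\sqrt{D/d}.$$
Take $C=256M^4$. If $CD\sqrt n\le d$, then $x\le1/2$, and the sum is at most $2x^4\le(CD\sqrt n/d)^2$. □

### F.2 Proof of Proposition 5.2

Since $s<\eta$, the alterations defining $Q_v^{\otimes n}$ respect the budget with probability $1-o(1)$. A successful covariance bound has smallest eigenvalue at least one under $P_0$, and at most $\Lambda\theta^2<1$ under $Q_v$.

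For a confidence set, draw an independent uniform vector $u$ of length $\eta\sqrt{1-\rho^2}$, and accept $P_0$ if $u\in\mathcal C_n$. Conditionally on $X$, shifting the label of $P_0$ by $u$ changes its law by less than $\eta/2$ in total variation. Up to an event of probability $o(1)$, a sample from $P_0$ is thus an admissible corruption of a Gaussian sample with mean $u$. Coverage makes the test accept with probability at least $1-\alpha-o(1)$.

Under $Q_v$, a set of radius at most $\Lambda$ can contain $u$ only if $|v^\top u|\le\Lambda\theta\le1/d$. This event has probability $O_{\eta,\rho}(d^{-1/2})$. □

## G Deferred Proofs

*Proof of Proposition 2.1.* We use the two-point argument of Bahadur & Savage (1956), in the adversarial form of Anonymous (2027). Suppose two clean laws can each be turned into the same observed law by changing the label on an event of probability less than $\eta$. The adversary can implement either change by sampling any auxiliary variables conditionally on the clean data. The budget holds with probability $1-o(1)$. On the common observed law, an asymptotically valid interval therefore contains both means with probability at least $1-2\alpha-o(1)$.

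*Part 1.* Let $E$ be independent of $X$ with probability $\eta/2$, and set $Y_1=Y_0+\sqrt{2\kappa/\eta}\,\mathbf 1_E$. Its explained variance is one, and
$$\frac3{4\rho^2}\le\operatorname{Var}Y_1=1+\kappa(1-\eta/2)\le\frac1{\rho^2}.$$
So $Y_1$ satisfies Assumption 1. The adversary can turn $Y_1$ into $Y_0$, and their means differ by $\sqrt{\kappa\eta/2}$. This proves the length bound. The same coupling shows that, on samples from $Y_0$, a valid variance bound must be at least $\operatorname{Var}Y_1$ with probability at least $1-\alpha-o(1)$.

*Part 2.* Choose a unit $h\in\mathcal H$ and $0\le a\le1$ with $\mathbb Ea<2\eta$ and $t:=\mathbb E[ah^2]>\rho^2+2\eta$. Let $\Pr(E\mid X)=a(X)$, and set $W=h\mathbf 1_E$. Then
$$\mathbb EW^2=\mathbb EWh=t,\qquad(\mathbb EW)^2\le2\eta t.$$
The projection of $W$ onto $\mathcal H$ has second moment at least $t^2$, and hence variance at least $t^2-2\eta t$. It explains at least a fraction $t-2\eta>\rho^2$ of $\operatorname{Var}W$.

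Adding a small multiple of $\mathbf 1_E$ to $W$ preserves this strict inequality, so we may assume $\mathbb EW\ne0$. By continuity, $Y_m=Y_0+mW$ satisfies Assumption 1 for all large $m$.

Split $E$ by a fair coin into $E_1$ and $E_2$, each of probability less than $\eta$. The label $Y_0+mW\mathbf 1_{E_1}$ differs from $Y_0$ only on $E_1$, and from $Y_m$ only on $E_2$. The two clean means differ by $m|\mathbb EW|$, which exceeds $M$ for large $m$. □
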